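\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ha}{\mathcal{H}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Asymptotic Shattering Coefficient of Neural Networks and Other Definable Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The Statistical Learning Theory derives its guarantees from the Shattering coefficient $\N(F,n)$, the largest number of ways in which a class $F$ labels $n$ points. Cover's formula gives this number for one hyperplane. This paper determines it asymptotically for every fixed network architecture definable in an o-minimal structure, which includes threshold, ReLU and sigmoid networks of any depth. We prove that $\N(F,n)\sim c_*\binom nk$. The integer $k$ is the dimension of the set of classifiers, and $c_*$ is the supremum, over input distributions, of the mean number of decision boundaries through $k$ random points. For deep sigmoid networks with $W$ weights, $k=W-1$. We also obtain the training set size needed to learn a random target to error $\epsilon\to0$. For large $k$, every consistent learner succeeds with about $3.4k/\epsilon$ examples, and no learner succeeds with $k/(9\epsilon)$. For a generically regularized learner, $n$ times the error converges to the Gamma law of shape $k$, whatever the architecture and the input density.
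\end{abstract}
\begin{IEEEkeywords}
Shattering coefficient, Growth function, VC density, Neural networks, O-minimality, Sample size.
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

The Statistical Learning Theory compares the empirical risk $R_\text{emp}(f)$ of a classifier $f\in F$ with its actual risk $R(f)$ through the inequality~\cite{VC}
\begin{align*}
P\Big(\sup_{f\in F}|R_\text{emp}(f)-R(f)|>\epsilon\Big)\le 4\,\N(F,2n)\exp(-n\epsilon^2/8).
\end{align*}
Here $n$ is the sample size and $\N(F,n)$ is the Shattering coefficient, or growth function: the largest number of labelings that $F$ produces on $n$ points.

Two kinds of results on this coefficient are classical. The first is exact and concerns linear models. A hyperplane in $\R^h$ labels $n$ points in general position in
\begin{align}\label{eq:cover}
2\sum_{i=0}^h\binom{n-1}{i}\sim 2\binom nh
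\end{align}
ways, by the theorem of Schl\"afli and Cover~\cite{Cover}. The second concerns nonlinear models and is an upper bound. The usual networks with $W$ weights satisfy $\N(F,n)=O(n^W)$~\cite{BH,ADHMS}.

De Mello, Ponti and Ferreira~\cite{MPF} proposed to compute the coefficient itself for general supervised algorithms, and to deduce their minimal training set sizes. For $p$ hyperplanes they suggested the expression $2\sum_{i\le h}\binom{n-1}{i}^p$. This paper carries out their program to leading order in $n$ for all definable architectures, with no smoothness or identifiability assumption. We read the right-hand side of Equation~\ref{eq:cover} as follows: half spaces form a family of dimension $h$, and two of them have a boundary through $h$ given points. In that form the formula holds in general. The same dimension then determines the sample size at high accuracy, up to explicit universal constants.

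Section~\ref{sec:shattering} states and proves the formula. Section~\ref{sec:discussion} evaluates it for several hyperplanes and for deep networks, and derives the sample sizes. Section~\ref{sec:conclusions} concludes. The appendices collect the background facts and two longer proofs.

\section{Shattering coefficient}\label{sec:shattering}

Fix an o-minimal expansion of the real field~\cite{vdD}. The reader may take \emph{definable} to mean described by a finite formula made of polynomials, exponentials, inequalities, logical connectives and real quantifiers~\cite{Wilkie}. The standard feedforward architectures are definable in a suitable such structure~\cite{Kratsios}. Appendix~\ref{app:facts} lists the properties of definable sets that we use.

Let $X\subset\R^h$ be a nonempty open definable set. A \emph{definable class} $F$ consists of classifiers $f_w:X\to\{-1,+1\}$, indexed by a definable subset of $\R^W$, such that $(w,x)\mapsto f_w(x)$ is definable. The boundary $\partial f_w$ is the set of points near which $f_w$ is not constant. We say that $f_w$ labels a sample $S$ \emph{strictly} if no point of $S$ lies on $\partial f_w$. Let $\N(F,S)$ be the number of labelings of $S$ produced strictly, and let $\N(F,n)=\max_{S\in X^n}\N(F,S)$.

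For neural networks this is the usual Shattering coefficient. Indeed, consider a feedforward network of continuous units and threshold units, with $\sign(0)=+1$, in which every threshold unit, the output included, has a free bias. Raising those biases slightly changes no value computed on $S$ and makes the labeling strict. The same holds for Boolean combinations of half spaces.

Two classifiers are \emph{equivalent} if they agree almost everywhere. This relation is definable, so it has a definable set of representatives. The dimension $k\le W$ of that set does not depend on its choice, and we call it the \emph{dimension of $F$}. If $k=0$, then $\N(F,n)$ is bounded, so we assume $k\ge1$. The \emph{essential boundary} of a classifier is the set of points all of whose neighborhoods carry both labels with positive measure. Define
\begin{align*}
\nu(x_1,\dots,x_k)=\#\{\text{equivalence classes whose essential boundary contains }x_1,\dots,x_k\}.
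\end{align*}
Finally, call a probability distribution $\mu$ on $X$ \emph{admissible} if it has a positive continuous density $\rho$, and let $S_n$ consist of $n$ independent points drawn from $\mu$.

\begin{theorem}\label{thm:main}
Let $F$ be a definable class of dimension $k\ge1$. Then $\nu$ is bounded outside a null set. For every admissible $\mu$, the number $c(\mu)=\int\nu\,d\mu^k$ is positive, and
\begin{align}\label{eq:random}
\N(F,S_n)\Big/\binom nk\longrightarrow c(\mu)\quad\text{in }L^1.
\end{align}
Moreover, with $c_*=\sup_\mu c(\mu)$, the supremum being over admissible distributions,
\begin{align}\label{eq:worst}
\N(F,n)=(c_*+o(1))\binom nk .
\end{align}
\end{theorem}

The bound $O(n^W)$ for definable classes is due to Karpinski and Macintyre, Wilkie, and Johnson and Laskowski; see~\cite{ADHMS}. Exact counts extending Cover's are known for models that are linear in their parameters~\cite{Johnson,HB}. Basit and Tran~\cite{BT} proved that the growth function has order $n^s$, with $s$ an integer, when the class is defined by inequalities that are jointly linear in inputs and parameters. That hypothesis excludes the product of a weight and an input. Once products are allowed and all labelings are counted, the order can be $n^{4/3}$~\cite{ADHMS}. Theorem~\ref{thm:main} shows that such exponents come only from points lying on boundaries. In particular, the VC density $\limsup\log\N(F,n)/\log n$ of a definable network is an integer.

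The upper bound below uses the classical device of charging each cell of an arrangement to its lowest vertex. For the lower bound we must show that almost all vertices give different labelings, although the parameters producing one labeling may form a disconnected and noncompact set. Throughout, $C$ denotes constants that do not depend on $n$ or on the sample.

\medskip\noindent\textbf{Coordinates.}
\emph{Regularize} each classifier by giving $x$ the label $+1$ exactly when every neighborhood of $x$ meets $\{f_w=+1\}$ in positive measure. This changes nothing outside $\partial f_w$, and the new boundary is the essential boundary. Equivalent classifiers have the same regularization. The regularizations of inequivalent ones differ on a nonempty open set. Thus $\N(F,S)$ is at most the number of labelings of $S$ by regularized representatives.

Decompose the set of representatives into cells, and identify the $k$-dimensional cells definably with disjoint open cubes in $\R^k$. Write $f_\theta$ for the regularized classifier with coordinates $\theta$. Let $D$ be the set of pairs near which $(\theta,x)\mapsto f_\theta(x)$ is not constant, so that $\dim D\le k+h-1$. Call a point of $D$ \emph{regular} if $D$ is a $C^1$ hypersurface near it whose normal has a nonzero $x$-component. Let $D^\circ$ be the set of regular points. Subscripts will denote fibers, as in $D_\theta=\{x:(\theta,x)\in D\}$.

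The points near which $D$ is not a $C^1$ hypersurface form a set of dimension at most $k+h-2$. The other nonregular points are critical for the projection to $\theta$. Hence, after deleting from the cubes a closed definable set of dimension less than $k$, we are left with a bounded open set $\Omega\subset\R^k$ such that
\begin{align}\label{eq:fibers}
\dim D_\theta\le h-1,\qquad \dim(D\setminus D^\circ)_\theta\le h-2\qquad(\theta\in\Omega),
\end{align}
where a negative dimension means that the set is empty. We restrict $D$ to $\Omega\times X$. The regularized classifiers not indexed by $\Omega$ are called \emph{exceptional}. They form a family of dimension at most $k-1$.

Near a regular point, the two sides of $D$ carry opposite labels, since otherwise the regularization would be constant there. A partition of unity therefore gives a $C^1$ function $g$ on a neighborhood $\mathcal U$ of $D^\circ$ such that
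\begin{align*}
D\cap\mathcal U=D^\circ=\{g=0\},\qquad f_\theta(x)=\sign g(\theta,x)\ \text{ on }\mathcal U\setminus D,\qquad \nabla_xg\ne0\ \text{ on }D^\circ.
\end{align*}
Put $H_x=\{\theta\in\Omega:(\theta,x)\in D\}$. The label of $x$ is locally constant on $\Omega\setminus H_x$.

\begin{lemma}\label{lem:generic}
Almost every sample $(x_1,\dots,x_n)$ is \emph{generic}, in the following sense.
\begin{enumerate}
\item[(a)] No $\theta\in\Omega$ lies on $k+1$ of the sets $H_{x_i}$.
\item[(b)] If $\theta$ lies on $k$ of them, the corresponding pairs $(\theta,x_i)$ are regular and the vectors $\nabla_\theta g(\theta,x_i)$ are linearly independent.
\item[(c)] No exceptional classifier has $k$ of the points on its boundary.
\end{enumerate}
\end{lemma}

\begin{proof}
By Equation~\ref{eq:fibers}, the $(k+1)$-tuples violating (a) have dimension at most $k+(k+1)(h-1)<(k+1)h$. The $k$-tuples violating (c), or the regularity in (b), have dimension at most $k+k(h-1)-1<kh$. Finally,
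\begin{align*}
M=\{(\theta,x_1,\dots,x_k):(\theta,x_i)\in D^\circ\text{ for all }i\}
\end{align*}
is a definable $C^1$ manifold of dimension $kh$. Its projection to $X^k$ is critical exactly where the gradients are dependent, and the critical values form a null set.
\end{proof}

A parameter $\theta$ as in (b) is a \emph{vertex}. Since $D^\circ_\theta\subset\partial f_\theta\subset D_\theta$, a generic $k$-tuple $T$ has exactly $\nu(T)$ vertices. They are isolated, so uniform finiteness bounds $\nu(T)$ by a constant. By the implicit function theorem they persist under perturbation, so $\nu(T')\ge\nu(T)$ for all $T'$ near $T$.

\medskip\noindent\textbf{Upper bound.}
For a labeling $\sigma$ of a sample, let $V_\sigma$ be the set of $\theta\in\Omega$ such that $f_\theta$ produces it. A labeling produced by a regularized classifier is \emph{confined} if no exceptional classifier produces it and $V_\sigma$ has compact closure in $\Omega$.

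\begin{lemma}\label{lem:confined}
Every sample of size $n$ has at most $C_0n^{k-1}$ unconfined labelings, where $C_0$ is a constant.
\end{lemma}

\begin{proof}
The exceptional classifiers produce $O(n^{k-1})$ labelings, by Fact~2 of Appendix~\ref{app:facts}. Suppose that $V_\sigma$ does not have compact closure in $\Omega$. The values of $\dist(\cdot,\partial\Omega)$ on $V_\sigma$ form a definable subset of $(0,\infty)$ with infimum $0$, so they include an interval $(0,t_\sigma)$. Therefore, for small $t$, all such labelings are produced on the single set $\{\theta\in\Omega:\dist(\theta,\partial\Omega)=t\}$. These sets form a definable family and have empty interior. Fact~2 gives $O(n^{k-1})$ labelings, uniformly in $t$.
\end{proof}

\begin{lemma}\label{lem:upper}
Every generic sample $S$ of size $n$ satisfies
\begin{align*}
\N(F,S)\le U(S)+Cn^{k-1},\qquad\text{where }U(S)=\sum_{T\subset S,\ |T|=k}\nu(T).
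\end{align*}
\end{lemma}

\begin{proof}
It suffices to count the confined labelings. Choose $\ell\in\R^k$ such that, at every vertex, its expansion $\ell=\sum_i\lambda_i\nabla_\theta g(\theta,x_i)$ has no zero coefficient. Order $\R^k$ lexicographically by $(\langle\ell,\theta\rangle,\theta_1,\dots,\theta_k)$. For a confined $\sigma$, let $v\in\Omega$ be the least point of $\overline{V_\sigma}$, and let $I=\{i:v\in H_{x_i}\}$, so that $|I|\le k$. For $i\notin I$ the label of $x_i$ is constant near $v$. Hence $v$ and $\sigma|_I$ determine $\sigma$, and $V_\sigma$ coincides with $V_{\sigma|_I}$ near $v$.

If $|I|=k$, then $v$ is a vertex, and $\overline{V_\sigma}$ is locally the orthant $\{\sigma_ig(\cdot,x_i)\ge0,\ i\in I\}$. Minimality forces $\sigma_i=\sign\lambda_i$ for $i\in I$. So each vertex accounts for at most one labeling.

If $|I|<k$, we use that $v$ is a local minimum of $\overline{V_{\sigma|_I}}$ for the lexicographic order. The set of these local minima is definable. It is finite, because an infinite definable set contains an arc along which the order is strictly monotone. Its size is thus bounded independently of $\ell$ and of the points. There are $O(n^{k-1})$ choices of $I$ and $\sigma|_I$, which completes the proof.
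\end{proof}

\noindent\textbf{Lower bound.}
Fix an admissible $\mu$, and write $d(f,f')=\mu\{f\ne f'\}$. Let $\Ha^j$ denote Hausdorff measure. On $D^\circ_\theta$ consider the measure $\Lambda_\theta=\rho\,\Ha^{h-1}$ and the vector $\xi=\nabla_\theta g/|\nabla_xg|\in\R^k$, which gives, up to sign, the normal velocity of the boundary. Define
\begin{align*}
\|u\|_\theta=\int|\langle\xi(x),u\rangle|\,d\Lambda_\theta(x),\qquad
\gamma(\theta)=\frac1{k!}\int|\det(\xi(x_1),\dots,\xi(x_k))|\,d\Lambda_\theta^k .
\end{align*}
The area formula for the projection $M\to X^k$ gives
\begin{align}\label{eq:area}
c(\mu)=k!\int_\Omega\gamma(\theta)\,d\theta .
\end{align}
To check the Jacobian, write the $i$th boundary piece locally as a graph $x_i=(y_i,\phi_i(\theta,y_i))$, and put $J_i=(1+|\nabla_y\phi_i|^2)^{1/2}$. In the coordinates $(\theta,y_1,\dots,y_k)$ the Jacobian is $|\det(\nabla_\theta\phi_i)_{i\le k}|$, while $\xi(x_i)=\pm\nabla_\theta\phi_i/J_i$ and $d\Ha^{h-1}=J_i\,dy_i$.

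Suppose that $\|\cdot\|_\theta$ is a finite norm, in which case $\gamma(\theta)>0$. Take a Poisson process of pairs $(x,b)$ with intensity $\Lambda_\theta(dx)\,db$. The hyperplanes $\{u:b+\langle\xi(x),u\rangle=0\}$ form a stationary Poisson tessellation of $\R^k$. Almost surely its cells are polytopes and each vertex lies on exactly $k$ hyperplanes. Let $Z_\theta$ be the closed cell containing the origin. There are $\gamma(\theta)$ vertices, and equally many cells, per unit volume, and $Z_\theta$ is the volume-weighted typical cell~\cite[Sections 10.3--10.4]{SW}. Hence
\begin{align}\label{eq:zero}
\E\,[1/\vol Z_\theta]=\gamma(\theta).
\end{align}

Label $S_n$ by $f_\theta$, and call a classifier of $F$ \emph{consistent} if it produces those labels strictly. Let $V_n(\theta)$ be the set of $\theta'\in\Omega$ whose equivalence class contains a consistent classifier. It is contained in $\{\theta':f_{\theta'}=f_\theta\text{ on }S_n\}$. Since every $\partial f_w$ is null, Fubini's theorem shows that the two sets almost surely differ by a null set. The following result is proved in Appendix~\ref{app:local}.

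\begin{proposition}\label{prop:local}
For almost every $\theta\in\Omega$, $\|\cdot\|_\theta$ is a finite norm. Every sequence $n\to\infty$ has a subsequence along which the following hold for almost every $\theta$.
\begin{enumerate}
\item[(i)] With probability tending to one, no exceptional classifier agrees with $f_\theta$ on $S_n$.
\item[(ii)] The closure of $n(V_n(\theta)-\theta)$ converges in distribution to $Z_\theta$ in the Hausdorff metric, jointly with its volume.
\item[(iii)] $n\,d(f_{\theta+u/n},f_{\theta+u'/n})\to\|u-u'\|_\theta$, uniformly for bounded $u,u'$.
\end{enumerate}
\end{proposition}

The limits and bounds that we deduce do not depend on the subsequence, so they hold along the whole sequence.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have seen that $\nu$ is bounded on generic tuples, and Equation~\ref{eq:area} gives $c(\mu)>0$. Almost surely, every labeling $\sigma$ with $\vol V_\sigma>0$ is produced strictly. Each of them contributes $1$ to $\int_\Omega d\theta/\vol V_n(\theta)$. By Proposition~\ref{prop:local}, Fatou's lemma and Equations~\ref{eq:area} and~\ref{eq:zero},
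\begin{align*}
\liminf_n\frac{\E\,\N(F,S_n)}{n^k}\ge\liminf_n\int_\Omega\E\Big[\frac1{n^k\vol V_n(\theta)}\Big]d\theta\ge\int_\Omega\gamma(\theta)\,d\theta=\frac{c(\mu)}{k!}.
\end{align*}
Also $\E\,U(S_n)=c(\mu)\binom nk$. So the nonnegative variable $U(S_n)+Cn^{k-1}-\N(F,S_n)$ has mean $o(n^k)$. As $U(S_n)/\binom nk$ is a bounded $U$-statistic, it converges in $L^1$ to $c(\mu)$. This proves Equation~\ref{eq:random}, and with it the lower bound in Equation~\ref{eq:worst}.

For the upper bound, note that strict labelings survive small perturbations of the sample. Thus $\N(F,n)$ is attained at a generic sample $S$. Given $\eta>0$, choose an admissible $\mu$ that gives mass at least $(1-\eta)/n$ to a small ball around each point of $S$. Since $\nu$ does not decrease near generic tuples, $c(\mu)\ge k!\,((1-\eta)/n)^k\,U(S)$. Letting $\eta\to0$, we obtain, for every generic $S$ with distinct points,
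\begin{align}\label{eq:smear}
U(S)\le c_*\,n^k/k!.
\end{align}
Lemma~\ref{lem:upper} now gives $\N(F,n)\le c_*n^k/k!+Cn^{k-1}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\noindent\textbf{Computing the constant.}
Let $M_m$ be the essential supremum of $U$ over samples of size $m\ge k$. Equation~\ref{eq:smear} and the identity $\E\,U(S_m)=c(\mu)\binom mk$ give
\begin{align*}
\frac{k!\,M_m}{m^k}\le c_*\le M_m\Big/\binom mk .
\end{align*}
The ratio of the two bounds is $\prod_{i<k}(1-i/m)\ge1-k^2/(2m)$. For a semialgebraic class with rational coefficients, such as a threshold or ReLU architecture, both $k$ and $M_m$ can be found by quantifier elimination. Hence the leading term of the Shattering coefficient is computable to any precision from the architecture.

\medskip\noindent\textbf{Several hyperplanes.}
Let $F$ consist of all Boolean combinations of $p$ half spaces of $\R^h$. Then $k=hp$, since an arrangement carries finitely many classifiers and the parity classifier determines its arrangement. If a boundary contains $hp$ generic points, its hyperplanes split them into $p$ groups of $h$ points. There are $(hp)!/(p!\,h!^p)$ such partitions. Each gives an arrangement with $Q=\sum_{i\le h}\binom pi$ regions, and each point requires two adjacent regions to have opposite labels.

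The graph of these requirements is bipartite, by parity. So it has $2^{Q-e}$ valid labelings, where $e$ is the number of edges in a spanning forest. We have $e\le hp$. We also have $e\ge p$, because a cycle crosses every hyperplane an even number of times. Therefore
\begin{align*}
\N(F,n)\sim a_{h,p}\Big(\frac{n^h}{h!}\Big)^p,\qquad \frac{2^{Q-hp}}{p!}\le a_{h,p}\le\frac{2^{Q-p}}{p!}.
\end{align*}
The expression suggested in~\cite{MPF} has the right degree, but its constant is $2$. For the values $h=3$ and $p=16$ considered there, $Q=697$ and $a_{h,p}>2^{604}$. If only the parity of the half spaces is allowed, the constant is exactly $2/p!$.

Unlike Equation~\ref{eq:cover}, the count can depend on the distribution. For intersections of $p\ge2$ half planes, $k=2p$, and the $p$ lines must support alternate edges of the convex hull of the $2p$ points. Thus
\begin{align*}
c(\mu)=2\,P(\text{$2p$ points drawn from $\mu$ are in convex position}).
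\end{align*}

\noindent\textbf{Deep networks.}
For sigmoid networks the degree can be found at every depth (proof in Appendix~\ref{app:sigmoid}).

\begin{proposition}\label{prop:sigmoid}
Consider a fully connected network with $h\ge2$ inputs, one or more hidden layers of at least three $\tanh$ or logistic units each, and a threshold output. Let $W$ be its number of weights and biases. Then $k=W-1$, so that $\N(F,n)\sim c_*\binom n{W-1}$. Moreover, if $w$ has a density on $\R^W$ and is conditioned on $f_w$ being nonconstant, then its equivalence class has a density on $\Omega$.
\end{proposition}

\noindent\textbf{Minimal training set size.}
Draw a target $\theta$ from any density on $\Omega$, independently of $S_n$, and label $S_n$ by $f_\theta$. The risk of a classifier is then $R(f)=d(f,f_\theta)$. Let $\Gamma_k$ be a variable with density $t^{k-1}e^{-t}/(k-1)!$ on $(0,\infty)$.

\begin{theorem}\label{thm:sample}
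Let $F$ be a definable class of dimension $k\ge1$, let $\mu$ be admissible, and let $t>0$.
\begin{enumerate}
\item[(a)] $\limsup_nP\big(nR(f)>t\text{ for some consistent }f\in F\big)\le\pi^kP(\Gamma_k\ge t)$.
\item[(b)] Let $r:\Omega\to[0,\infty)$ be a definable penalty. For almost every $\ell\in\R^k$ the following holds. If $\hat\theta_n$ minimizes $r+\langle\ell,\cdot\rangle$ over $V_n(\theta)$ to within $n^{-2}$, then $nR(f_{\hat\theta_n})$ converges in distribution to $\Gamma_k$.
\item[(c)] Every learning rule $\hat f_n$, with values in $F$ or not, satisfies $\limsup_nP(nR(\hat f_n)\le t)\le(\pi t)^k/k!$.
\end{enumerate}
\end{theorem}

The set $V_n(\theta)$ depends only on the labeled sample, so (b) describes a learning rule. The vector $\ell$ serves to break ties and may be arbitrarily small.

The earlier bounds based on the growth function carry a factor $\log(1/\epsilon)$~\cite{BH,Usvyatsov}. Amari, Fujita and Shinomoto~\cite{AFS} derived learning curves of order $k/n$ for regular models in an annealed approximation, and Amari~\cite{Amari} obtained the value $k/n$ for the entropic loss. Part (b) is a nonconvex, asymptotic counterpart of the exact Beta law of Campi and Garatti for convex programs~\cite{CG}. Poisson limits are familiar in nonregular estimation~\cite{Knight}, and the use of the Blaschke--Santal\'o inequality to count the vertices of a Poisson cell is also known~\cite[Section 10.4]{SW}.

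\begin{proof}
Let $B_\theta$ be the unit ball of $\|\cdot\|_\theta$, and let $\kappa_k$ be the volume of the Euclidean unit ball. The zonoid with support function $\|\cdot\|_\theta/2$ has volume $\gamma(\theta)$, and it is the polar of $B_\theta$ scaled by $1/2$. The Blaschke--Santal\'o inequality bounds the product of the volumes of a symmetric convex body and its polar by $\kappa_k^2$. Hence
\begin{align}\label{eq:santalo}
\gamma(\theta)\vol B_\theta\le2^{-k}\kappa_k^2\le\pi^k/k!.
\end{align}

(a) By Proposition~\ref{prop:local}, $n$ times the supremum of the risks of consistent classifiers converges in distribution to $\max_{u\in Z_\theta}\|u\|_\theta$. This maximum is attained at a vertex. Apply the Mecke formula to $k$-tuples of hyperplanes, and replace their offsets by their intersection point $u$. This change of variables, $b_i=-\langle\xi(x_i),u\rangle$, has Jacobian $|\det(\xi(x_i))|$. The point $u$ is a vertex of $Z_\theta$ when no other hyperplane separates it from $0$, which has probability $e^{-\|u\|_\theta}$. So the vertices of $Z_\theta$ have intensity $\gamma(\theta)e^{-\|u\|_\theta}du$. The mean number of them with norm at least $t$ is $\gamma(\theta)\,k!\vol(B_\theta)P(\Gamma_k\ge t)$, and Equation~\ref{eq:santalo} applies.

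(b) The function $r$ is $C^1$ near almost every $\theta$. Put $a=\nabla r(\theta)+\ell$. By Fubini's theorem, for almost every $\ell$ and $\theta$, the function $\langle a,\cdot\rangle$ almost surely has a unique minimizer $u_*$ on $Z_\theta$. Then $n(\hat\theta_n-\theta)$ converges in distribution to $u_*$, and $nR(f_{\hat\theta_n})$ to $\|u_*\|_\theta$. A vertex $u$ is the unique minimizer exactly when $a$ is a strictly positive combination of the inward normals $-\sign\langle\xi(x_i),u\rangle\,\xi(x_i)$. This condition involves only the direction of $u$. By the computation in (a), $u_*$ has a density $\omega(u)e^{-\|u\|_\theta}$ with $\omega$ homogeneous of degree zero. In polar coordinates, $\|u_*\|_\theta$ thus has density proportional to $t^{k-1}e^{-t}$.

(c) By approximation in total variation, we may assume that the density of $\theta$ is a step function on finitely many cubes. With probability tending to one, $V_n(\theta)$ lies inside one cube, and then the posterior law of the target is uniform on it. Put $A_n=\{\theta'\in V_n(\theta):d(\hat f_n,f_{\theta'})\le t/n\}$. It follows that
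\begin{align*}
P(nR(\hat f_n)\le t)=\E\,[\vol A_n/\vol V_n(\theta)]+o(1).
\end{align*}
Now condition on $\theta$. By the triangle inequality and Proposition~\ref{prop:local}, the set $n(A_n-\theta)$ has diameter at most $2t+o(1)$ in $\|\cdot\|_\theta$, in probability. The Brunn--Minkowski inequality $\vol A\le\vol\frac12(A-A)$ bounds its volume by $(t+o(1))^k\vol B_\theta$. The ratio of volumes is at most one, so the upper limit of its conditional mean is at most $t^k\vol(B_\theta)\,\E[1/\vol Z_\theta]$. Equations~\ref{eq:zero} and~\ref{eq:santalo} finish the proof.
\end{proof}

To turn this into sample sizes, fix $\delta\in(0,1)$ and let $\epsilon\to0$. Since $P(\Gamma_k\ge t)\le(10/3)^ke^{-0.7t}$, part (a) shows that
\begin{align*}
n=\Big\lceil\frac{3.4\,k+1.5\log(1/\delta)}{\epsilon}\Big\rceil
\end{align*}
examples give every consistent classifier risk at most $\epsilon$, with probability at least $1-\delta$. By (c), with $k/(9\epsilon)$ examples every learner reaches that risk with probability less than $0.4\times0.95^k$. By (b), the regularized learner needs $(q+o(1))/\epsilon$ examples, where $P(\Gamma_k>q)=\delta$.

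For instance, $16$ hyperplanes in $\R^3$ have $k=48$. With $\delta=0.01$, any consistent learner needs at most $171/\epsilon$ examples, and the regularized learner needs about $66/\epsilon$.

These statements are asymptotic, with the class and the distributions fixed. They concern noiseless labels, and they do not replace distribution-free bounds at a given $\epsilon$. The target in (a) also cannot be arbitrary: for intervals on a line and the empty target, some consistent interval has risk of order $(\log n)/n$.

\section{Conclusions}\label{sec:conclusions}

This paper extends Cover's formula, to leading order, to all definable networks. Their Shattering coefficient is asymptotic to $c_*\binom nk$, where $k$ is the dimension of the set of classifiers and $c_*$ counts boundaries through $k$ points. The same $k$ gives the minimal training set size at high accuracy, within universal constants in general and exactly for regularized learners. We have not obtained a rate of convergence. How large $n$ must be, in terms of width and depth, for these asymptotics to apply remains open.

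\appendices
\section{Facts on definable sets}\label{app:facts}

\noindent\textbf{Fact 1} (cell decomposition and its consequences~\cite{vdD}).
\begin{itemize}
\item A definable set splits into finitely many $C^1$ cells, on each of which a given definable map is $C^1$ of constant rank. In particular, the critical values of a definable $C^1$ map to $\R^m$ have dimension less than $m$.
\item A definable subset of $\R^m$ has positive measure exactly when it has nonempty interior, that is, dimension $m$. Its topological boundary has dimension less than $m$.
\item The dimension of a fiber is a definable function, and the dimensions of base and fiber add.
\item The finite members of a definable family have bounded size (uniform finiteness).
\item A closed definable set that disconnects an $m$-dimensional cell, $m\ge1$, has dimension at least $m-1$.
\end{itemize}

\noindent\textbf{Fact 2.} Let $(A_t)$ be a definable family of parameter sets of dimension at most $m$. The classifiers of a definable class indexed by $A_t$ produce at most $Cn^m$ labelings of any $n$ points, with $C$ independent of $t$. This is~\cite[Theorem~1.1]{ADHMS}, after one writes $A_t$ uniformly as a finite union of definable images of $\R^m$ and treats $t$ as part of each point; see Section~1.4 there.

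\smallskip\noindent\textbf{Fact 3.} Let $A$ range over a definable family of subsets of a bounded set in $\R^k$, each of dimension at most $k-1$. Then $\Ha^{k-1}(A)\le C$. For $r\le1$, the $r$-neighborhood of $A$ has volume at most $C_k\Ha^{k-1}(A)\,r+Cr^2$, where $C_k$ depends only on $k$. This is Ivanov's bound on covering numbers by Vitushkin variations~\cite[Chapter~3]{YC}. The variations are bounded in the family because affine sections have boundedly many components.

\section{Proof of the local limit}\label{app:local}

We prove Proposition~\ref{prop:local} in five steps. The first two show that distant parameters cannot imitate a typical target. The last three describe the parameters close to it.

\smallskip\noindent\textbf{Step 1: vertices are dense.}
Let $B\subset\Omega$ be a ball. We claim that, for $0\le j\le k$, the tuples with $\dim(B\cap H_{x_1}\cap\dots\cap H_{x_j})\ge k-j$ have positive measure. The case $j=0$ is trivial. Given such a tuple with $j<k$, choose a cell $E$ of dimension $k-j$ in the intersection, and two points $\theta\ne\theta'$ in $E$. There is a nonempty open set of $x\notin D_\theta\cup D_{\theta'}$ with $f_\theta(x)\ne f_{\theta'}(x)$. For each of them, $H_x$ separates $\theta$ from $\theta'$ in $E$, so $\dim(E\cap H_x)\ge k-j-1$. Fubini's theorem completes the induction. For $j=k$ we obtain a generic tuple with a vertex in $B$.

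Consequently, the definable set of $\theta$ for which the vectors $\xi(x)$, $x\in D^\circ_\theta$, span $\R^k$ is dense, and so has full measure. Next, apply the coarea formula to the two projections of $D^\circ$. For Borel sets $A\subset D^\circ$ it gives
\begin{align}\label{eq:coarea}
\mathfrak m(A):=\int_\Omega\int_{A_\theta}|\xi|\,d\Lambda_\theta\,d\theta=\int_X\Ha^{k-1}(A_x)\,d\mu(x).
\end{align}
Indeed, both sides are the integral over $A$ of $\rho$ times the length of the $\theta$-component of the unit normal. Since $\dim H_x\le k-1$ for almost every $x$, Fact~3 gives $\mathfrak m(D^\circ)<\infty$. Hence $\|\cdot\|_\theta$ is a finite norm for almost every $\theta$.

\smallskip\noindent\textbf{Step 2: confinement.}
Fix $m$ with $(m+1)^k>C_0(km)^{k-1}$, where $C_0$ comes from Lemma~\ref{lem:confined}. Let $\Omega_0$ be the set of $\theta$ for which the labeling by $f_\theta$ is confined for a nonempty open set of samples in $X^{km}$. This set is definable. We show that it is dense, and hence of full measure.

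Take a vertex $v$ of a generic tuple $(x_1,\dots,x_k)$, and put $e_i=\nabla_xg(v,x_i)$. For $\theta$ near $v$ and small $t$, the equation $g(\theta,x_i+te_i)=0$ has a unique solution $t=\tau_i(\theta)$. For other small $t$, we have $f_\theta(x_i+te_i)=\sign(t-\tau_i(\theta))$. By Lemma~\ref{lem:generic}(b), the functions $\tau_1,\dots,\tau_k$ are local coordinates at $v$.

Choose $m$ small values of $t$ for each $i$. This gives a sample $T$ of size $km$, and a grid of $(m+1)^k$ parameters, as close to $v$ as we wish, which label $T$ strictly in different ways. They also give different labelings to every $T'$ near $T$. By Lemma~\ref{lem:confined}, for each $T'$ one of these labelings is confined. So one of the parameters gives a confined labeling for a set of $T'$ of positive measure, and it lies in $\Omega_0$. By Step~1, $\Omega_0$ is dense.

Now fix $\theta\in\Omega_0$ and $\eta>0$, and regard $S_n$ as the start of an infinite sample. Almost surely, some block of $km$ consecutive points has a confined labeling. From then on, every regularized classifier that agrees with $f_\theta$ is indexed by a fixed compact set $E\subset\Omega$. This proves (i).

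For each $\theta'\in E$ with $|\theta'-\theta|\ge\eta$, there is a point $x\notin D_\theta\cup D_{\theta'}$ at which $f_\theta$ and $f_{\theta'}$ differ. Any sample point near $x$ then excludes a neighborhood of $\theta'$. The infinite sample is almost surely dense in $X$. By compactness, almost surely $V_n(\theta)$ eventually lies within distance $\eta$ of $\theta$.

\smallskip\noindent\textbf{Step 3: the scale is $1/n$.}
For almost every $\theta$ there are $z_1,\dots,z_k\in D^\circ_\theta$ such that the vectors $a_j=\nabla_\theta g(\theta,z_j)$ are independent. Choose $\alpha>0$ with $\max_j|\langle a_j,v\rangle|\ge2\alpha|v|$ for all $v$. As $g$ is $C^1$, there are $\eta>0$ and neighborhoods $O_j$ of $z_j$ such that
\begin{align*}
|g(\theta+v,x)-g(\theta,x)-\langle a_j,v\rangle|\le\alpha|v|\qquad(|v|\le\eta,\ x\in O_j).
\end{align*}
Consider the event that each $O_j$ contains a sample point with $0<g(\theta,x)<s/n$ and another with $-s/n<g(\theta,x)<0$. For large $n$ its probability is at least $1-2ke^{-\alpha's}$, where $\alpha'>0$ does not depend on $s$. On this event, if $\theta+v\in V_n(\theta)$ and $|v|\le\eta$, then $|\langle a_j,v\rangle|\le s/n+\alpha|v|$ for all $j$, so $|v|\le s/(\alpha n)$.

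Let $\mathbb B_L$ be the closed Euclidean ball of radius $L$ about the origin. Together with Step~2, we have shown that
\begin{align}\label{eq:tight}
\zeta_{n,L}(\theta)=P\big(n(V_n(\theta)-\theta)\not\subset\mathbb B_L\big)+P(Z_\theta\not\subset\mathbb B_L)
\quad\text{satisfies}\quad\lim_{L\to\infty}\limsup_n\zeta_{n,L}(\theta)=0
\end{align}
for almost every $\theta$.

\smallskip\noindent\textbf{Step 4: singular and distant parts of the boundary.}
Fix $L$ and a compact definable set $K\subset D^\circ$. Such sets exhaust $D^\circ$, so $\mathfrak m(D^\circ\setminus K)$ can be made arbitrarily small. Put
\begin{align*}
Y_n(\theta)&=\{x:(\theta',x)\in D\setminus K\text{ for some }\theta'\text{ with }|\theta'-\theta|\le L/n\},\\
\beta_n(\theta)&=n\,\mu(Y_n(\theta))+2L\int_{D^\circ_\theta\setminus K_\theta}|\xi|\,d\Lambda_\theta .
\end{align*}
By Fubini's theorem, $\int_\Omega\mu(Y_n(\theta))\,d\theta$ is at most the $\mu$-average of the volume of the $L/n$-neighborhood of $(D\setminus K)_x$. For almost every $x$ this fiber has dimension at most $k-1$, and its part outside $D^\circ$ has dimension at most $k-2$. Fact~3 and Equation~\ref{eq:coarea} give
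\begin{align}\label{eq:beta}
\limsup_n\int_\Omega\beta_n(\theta)\,d\theta\le(C_k+2)\,L\,\mathfrak m(D^\circ\setminus K).
\end{align}

\smallskip\noindent\textbf{Step 5: the regular part.}
Fix $\theta$. Let $O$ be a relatively compact open neighborhood of $K_\theta$ on whose closure $g(\theta,\cdot)$ is defined and has nonzero gradient. We may choose it with $\Lambda_\theta(\partial O)=0$, as this holds for metric neighborhoods of all but countably many small radii. Since $K$ is compact, for large $n$ the label of any $x\notin O\cup Y_n(\theta)$ is constant on $\theta+\mathbb B_L/n$.

On $O$, put $b_n(x)=n\,g(\theta,x)/|\nabla_xg(\theta,x)|$, and extend $\xi$ by its defining formula. Uniformly for $x\in O$ and $u\in\mathbb B_L$,
\begin{align}\label{eq:linear}
\frac{n\,g(\theta+u/n,x)}{|\nabla_xg(\theta,x)|}=b_n(x)+\langle\xi(x),u\rangle+o(1).
\end{align}
Using $g(\theta,\cdot)$ as a local coordinate, we see that the image of $n\mu|_O$ under $x\mapsto(x,b_n(x))$ converges weakly to $\Lambda_\theta|_O\otimes db$ on bounded ranges of $b$. This has two consequences.

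First, by Equation~\ref{eq:linear}, the labels given to $x\in O$ by $\theta+u/n$ and $\theta+u'/n$ differ when $-b_n(x)$ lies between $\langle\xi,u\rangle$ and $\langle\xi,u'\rangle$, up to $o(1)$ at the endpoints. So $n$ times the mass of this disagreement tends to $\int_O|\langle\xi,u-u'\rangle|\,d\Lambda_\theta$. The same argument applies to convergent sequences of pairs $(u,u')$, so the convergence is uniform on $\mathbb B_L$. Therefore
\begin{align}\label{eq:metric}
\sup_{u,u'\in\mathbb B_L}\big|n\,d(f_{\theta+u/n},f_{\theta+u'/n})-\|u-u'\|_\theta\big|\le\beta_n(\theta)+o(1).
\end{align}

Second, the points $(x_i,b_n(x_i))$ with $x_i\in O$ converge in distribution to a Poisson process with intensity $\Lambda_\theta|_O\otimes db$. By Skorokhod's theorem we may take this convergence to be almost sure. Finitely many of the limiting hyperplanes meet $\mathbb B_{L+1}$, and none contains the origin. They cut out of $\mathbb B_L$ a convex body $Z'$ with the origin in its interior.

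By Equation~\ref{eq:linear}, the set of $u\in\mathbb B_L$ for which $f_{\theta+u/n}$ agrees with $f_\theta$ on $S_n\cap O$ lies between $(1-o(1))Z'$ and $(1+o(1))Z'$. It therefore converges to $Z'$ in the Hausdorff metric and in volume, even after a null set is removed. The remaining sample points and Poisson hyperplanes affect $\mathbb B_L$ with probability at most $\beta_n(\theta)$. Hence the Prokhorov distance $\Delta_n(\theta)$ between the two laws in (ii) satisfies
\begin{align}\label{eq:prokhorov}
\Delta_n(\theta)\le\beta_n(\theta)+\zeta_{n,L}(\theta)+o(1).
\end{align}

The terms $o(1)$ in Equations~\ref{eq:metric} and~\ref{eq:prokhorov} tend to zero for each fixed $\theta$, $L$ and $K$. Choose first $L$ by Equation~\ref{eq:tight}, and then $K$ by Equation~\ref{eq:beta}. This shows that $\Delta_n\to0$ in measure on the bounded set $\Omega$. Likewise, for each $L$, the left-hand side of Equation~\ref{eq:metric} tends to zero in measure. A diagonal subsequence gives (ii) and (iii) almost everywhere. \hfill$\square$

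\section{Proof of the dimension of sigmoid networks}\label{app:sigmoid}

Fefferman~\cite{Fefferman} showed that a generic $\tanh$ network is determined by its real-valued output, up to finitely many symmetries. Here only the sign of the output is available. We use Ax's theorem~\cite{Ax}: if analytic germs $y_1,\dots,y_m$ on a manifold are linearly independent over $\mathbb Q$ modulo constants, then $\R(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ has transcendence degree over $\R$ at least $m$ plus the rank of their Jacobian matrix.

Logistic units become $\tanh$ units under a linear change of parameters. Let $z_j$ be the input of hidden unit $j$, let $t_j=\tanh z_j$, and let $N$ be the number of hidden units. Then $f_w=\sign G$, with $G=a_0+\sum_{j\in J}a_jt_j$, where $J$ is the last hidden layer. Scaling $(a_0,(a_j))$ by a positive number preserves $f_w$, so $k\le W-1$.

We make two assumptions on the parameters other than $a_0$. First, together with $1$, they are linearly independent over $\mathbb Q$. Second, $dz_i\wedge dz_j\not\equiv0$ for two fixed units of $J$. Both hold almost everywhere. For the second, this follows from analyticity and the example of a network that passes $x_1$ and $x_2$ along disjoint chains of units.

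\smallskip\noindent\textbf{Independence on $\R^h$.}
Let $y$ be a nontrivial rational combination of the $x_i$ and of the $z_j$ in the first $l$ layers. By the first assumption, it is a nonconstant affine polynomial in $x$ and the outputs of the first $l-1$ layers. If those functions are algebraically independent, then $y$ is not a constant function. Apply Ax's theorem, with rank $h$, to the $x_i$ and these $2z_j$. Since $e^{2z_j}=(1+t_j)/(1-t_j)$, it shows that the $x_i$, the $e^{x_i}$ and the outputs of the first $l$ layers are algebraically independent. By induction, all the $x_i$ and $t_j$ are algebraically independent, and no nontrivial rational combination $y$ of the $x_i$ and $z_j$ is constant.

\smallskip\noindent\textbf{Relations on the boundary.}
For each such $y$,
\begin{align*}
dy\wedge dG=\sum_{j\in J}a_j(1-t_j^2)\,dy\wedge dz_j ,
\end{align*}
where the coefficients of $dy\wedge dz_j$ are polynomials in the outputs of earlier layers. If this form vanished identically, algebraic independence would give $dy\wedge dz_j\equiv0$ for all $j\in J$. This contradicts the second assumption, because $dy\not\equiv0$. So these countably many forms are all nonzero outside a null subset of $\R^h$, which does not depend on $a_0$.

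By Sard's theorem and the coarea formula, for almost every $a_0$ such that $G$ has a zero, it has a regular zero outside that null set. Let $\Sigma$ be the germ of $\{G=0\}$ at this point. No $y$ is constant on $\Sigma$. Ax's theorem, now with rank $h-1$, shows that the $h+N$ functions $x_i,t_j$ have transcendence degree at least $h+N-1$ on $\Sigma$. Their polynomial relations thus form a prime ideal of height at most one. It contains the irreducible polynomial $a_0+\sum_Ja_jt_j$, and so is generated by it.

\smallskip\noindent\textbf{Variations that preserve the boundary.}
Let a dot denote the derivative along a direction in weight space, and suppose that $\dot G=0$ on $\Sigma$. We have
\begin{align*}
\dot G=\dot a_0+\sum_{j\in J}\dot a_jt_j+\sum_{j\in J}a_j(1-t_j^2)\,\dot z_j ,
\end{align*}
where $\dot z_j$ is a polynomial in $x$ and the outputs of earlier layers. This polynomial is divisible by $a_0+\sum_Ja_jt_j$. Its quadratic part in $(t_j)_{j\in J}$ is therefore a product $(\sum a_jt_j)(\sum\lambda_jt_j)$ with no mixed terms. This means that $\lambda_i/a_i+\lambda_j/a_j=0$ for all $i\ne j$. As $|J|\ge3$, all $\lambda_j$ vanish. Hence $\dot z_j=0$ for $j\in J$, and $(\dot a_0,(\dot a_j))$ is proportional to $(a_0,(a_j))$.

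If $z_j=b_j+\sum_iw_{ji}t_i$, then
\begin{align*}
\dot z_j=\dot b_j+\sum_i\dot w_{ji}t_i+\sum_iw_{ji}(1-t_i^2)\,\dot z_i .
\end{align*}
When this polynomial is zero, the coefficient of $t_i^2$ gives $\dot z_i=0$, and then $\dot w_{ji}=\dot b_j=0$. Descending to the first layer, where $\dot z_j$ is affine in $x$, we find that the direction is a multiple of the output scaling.

Finally, decompose the weights with nonconstant $f_w$ into cells on which the map to representatives is $C^1$ of constant rank. Equivalent networks vanish on the same $\Sigma$, since the label changes across it. At almost every point of an open cell, the fiber therefore has only the scaling as a tangent direction. So the rank is $W-1$ on every open cell, and $k=W-1$. The map to $\Omega$ is then defined and a submersion almost everywhere, so it sends densities to densities. \hfill$\square$

\end{document}
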